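# The exact price of dropping linear identifiability in model selection for linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian linear model with a rank-deficient design, Bechar selects among arbitrary linear estimators and bounds $(1-\theta)$ times the quadratic risk, for any $\theta\in(0,1)$. He assumes that the solution is a known linear function of the noiseless data. Sparse signals, among others, do not satisfy this assumption. We ask how small $\theta$ can be without it.

To any design and any set of signals we attach a number $\delta\in[0,1]$, the identifiability defect. We consider oracle inequalities whose remainder does not grow with the number of signals processed together. Their optimal leading constant is exactly $1/(1-\delta)$ for selection and exactly $1/(1-\delta^2)$ for aggregation. The defect vanishes precisely under linear identifiability, up to a translation, and is below one precisely when the design has a Lipschitz inverse on the signal set. For sparse signals we determine it up to a universal factor for every design, and exactly when the design removes an unknown baseline.

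## Summary of the main results

We begin with notation. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. The Frobenius norm, operator norm and pseudo-inverse of a matrix $A$ are $\|A\|_F$, $\|A\|_{op}$ and $A^\dagger$. For a random vector, $\operatorname{Var}(\xi)=\mathbb E\|\xi-\mathbb E\xi\|^2$.

One observes $y=X\beta+\sigma z$, where $\beta$ lies in a known, arbitrary set $\mathcal S\subset\mathbf R^p$. Let $\delta$ be the infimum of the $\theta\ge0$ for which some finite $\kappa$ satisfies
$$
\operatorname{Var}\big(\mathbb E[\xi\mid U]\big)\le\theta^2\operatorname{Var}(\xi)+\kappa^2\operatorname{Var}\big(\mathbb E[X\xi\mid U]\big)
$$
for all finitely valued random pairs $(\xi,U)$ with $\xi\in\mathcal S$. Given $M$ linear estimators $\hat\beta_m$, we look for inequalities
$$
\mathbb E\|\tilde\beta-\beta\|^2\le K\min_m\mathbb E\|\hat\beta_m-\beta\|^2+C(M)\,\sigma^2
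$$
that hold at all noise levels and for any number of jointly processed signals. The threshold for $K$ is
$$
K_{\rm sel}=\frac1{1-\delta}\quad\text{if $\tilde\beta$ must be one of the $\hat\beta_m$},\qquad K_{\rm agg}=\frac1{1-\delta^2}\quad\text{if $\tilde\beta$ is unrestricted}.
$$
Above the threshold one can take $C(M)$ proportional to $\log M$, with no condition on the estimators. Below it, no function $C$ works.

For $s$-sparse signals and the best design with $n<p$ rows, $K_{\rm agg}-1$ is of order $s\log(ep/n)/n$ when this quantity is small. The difference $K_{\rm sel}-1$ is of the order of its square root.

## 1. Introduction

We work in the model
$$
y=X\beta+\sigma z,\qquad z\sim N(0,I_n),\qquad \beta\in\mathcal S\subset\mathbf R^p, \tag{1.1}
$$
with $X$, $\sigma>0$ and $\mathcal S$ known. We assume only that $X$ does not vanish on all of $\mathcal S$. Correlated noise $\sigma Rz$, with $R$ known and invertible, is covered by multiplying the data by $R^{-1}$. The loss is $\|\tilde\beta-\beta\|^2$, so errors in the kernel of $X$ count in full.

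Model selection is well understood when the target has an unbiased linear estimator. Birgé and Massart [7] treat least-squares estimators. More general linear and affine estimators are treated by Arlot and Bach [3], Baraud, Giraud and Huet [4], Dalalyan and Salmon [11], Bellec [6] and Peng [21]. For inverse problems, see [2, 10, 11]. In this setting, leading constants equal or arbitrarily close to one are available.

When $X$ has a kernel, unbiased risk estimation sees only the component of the error orthogonal to it [14]. Bechar [5] gets around this by assuming *linear identifiability*: $\beta=\mathcal KX\beta$ for a known matrix $\mathcal K$. In his conclusion he asks whether the assumption is mandatory and discusses the matter informally. Juditsky and Nemirovski [17] aggregate estimates from indirect observations over unions of convex sets, with near-optimal guarantees. The theory of instance-optimal decoding [9] allows general signal sets, but compares the error with the distance to that set. We have not found the optimal leading constant for a given pair $(X,\mathcal S)$ considered in this literature.

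The closest analogue is in density estimation. Under total variation loss, Bousquet, Kane and Moran [8] showed that the optimal factor is 3 for selection and 2 for unrestricted estimators; see [1] for randomized selection. We distinguish the same two frameworks.

1. **Selection:** $\tilde\beta=\hat\beta_{\tilde m}(y)$ for a data-driven index $\tilde m$.
2. **Aggregation:** $\tilde\beta$ is any estimator.

Randomization is allowed in both.

Section 2 defines the defect and Section 3 states the main theorems. Section 4 relates them to linear identifiability, and Section 5 treats two examples. Section 6 lists open questions. The main proofs are in the appendix, with credit for the tools they use.

## 2. Collection of linear estimators and identifiability defect

Let $\mathcal M$ be a set of $M$ indices and let
$$
\hat\beta_m(y)=\Psi_my+a_m,\qquad m\in\mathcal M. \tag{2.1}
$$
The matrices $\Psi_m$ are arbitrary. Our upper bounds allow offsets $a_m$, while the lower bound of Theorem 3 uses only $a_m=0$. We write
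$$
\mathcal R_m(\beta)=\mathbb E_\beta\|\hat\beta_m(y)-\beta\|^2,\qquad v_m=\sigma^2\|\Psi_m\|_F^2\le\mathcal R_m(\beta)
$$
for the risk and its variance term. We also fix weights $L_m$ with $\sum_me^{-L_m}\le1$, for instance $L_m=\log M$.

A *labelled prior* is a random pair $(\xi,U)$ taking finitely many values, with $\xi\in\mathcal S$. Put $\mu_U=\mathbb E[\xi\mid U]$, $\bar\mu=\mathbb E\xi$, and
$$
V=\operatorname{Var}(\xi),\qquad B=\operatorname{Var}(\mu_U),\qquad D=\operatorname{Var}(X\mu_U).
$$
Then $V-B=\mathbb E\|\xi-\mu_U\|^2\ge0$. One can think of $U$ as the index of the best estimator. Knowing it reduces the risk by $B$, and $D$ measures how visible it is in very noisy data.

For $\theta\ge0$ and $\kappa>0$, we say that *condition $\mathrm I(\theta,\kappa)$* holds if
$$
B\le\theta^2V+\kappa^2D\quad\text{for every labelled prior.} \tag{2.2}
$$
The *identifiability defect* is
$$
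\delta=\delta(X,\mathcal S)=\inf\{\theta\ge0:\ \mathrm I(\theta,\kappa)\text{ holds for some }\kappa\}\in[0,1].
$$
It depends on $X$ only through $\ker X$. In particular, it does not depend on the noise covariance.

The *$N$-channel model* is
$$
y_i=X\beta_i+\sigma z_i,\qquad \beta_i\in\mathcal S,\qquad i=1,\dots,N,
$$
with independent noises, as when many frames are acquired with one device. This is model (1.1) with a block-diagonal design and signal set $\mathcal S^N$. Linear estimators may mix the channels.

**Proposition 1.**

(a) *If $\mathrm I(\theta,\kappa)$ holds, it holds in the $N$-channel model for every $N$.*

(b) *Suppose that $\sqrt B\le\theta_0\sqrt V+\Lambda\sqrt D$ for every labelled prior, with $\Lambda>0$. Then $\mathrm I(\theta,\kappa)$ holds for each $\theta>\theta_0$, with $\kappa^2=\Lambda^2\theta^2/(\theta^2-\theta_0^2)$. Hence $\delta\le\theta_0$.*

*Proof.* For (a), apply (2.2) to each $(\xi_i,U)$ and add. For (b), use the Cauchy–Schwarz inequality and $\theta_0^2/\theta^2+\Lambda^2/\kappa^2=1$. ∎

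## 3. Data-driven model selection for underdetermined inverse problems

### 3.1. Model selection

**Theorem 1.** *Assume $\mathrm I(\theta,\kappa)$ with $0<\theta<1$, and let $k\ge2$ be an integer. For every collection (2.1) there is a selection rule $\tilde\beta=\hat\beta_{\tilde m}(y)$ such that, for all $\beta\in\mathcal S$,*
$$
(1-\theta)\Big(1-\frac1k\Big)^3\,\mathbb E_\beta\|\tilde\beta-\beta\|^2\le\min_{m}\Big\{\mathcal R_m(\beta)+\frac{2k^3\kappa^2\sigma^2}{\theta}L_m\Big\}. \tag{3.1}
$$

The remainder does not involve the matrices $\Psi_m$, and the dimensions enter it only through $\theta$ and $\kappa$. In place of a single reconstructor $\mathcal K$, the rule uses linear statistics tailored to each group of $k$ candidates.

### 3.2. Counterpart of the model selection result for aggregation

**Theorem 2.** *Assume $\mathrm I(\theta,\kappa)$ with $0\le\theta<1$, and let $\eta>0$. For every collection (2.1) there is an estimator $\tilde\beta$ such that, for all $\beta\in\mathcal S$,*
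$$
(1-\theta^2)\,\mathbb E_\beta\|\tilde\beta-\beta\|^2\le\min_m\Big\{\mathcal R_m(\beta)+\eta v_m+2\Big(1+\frac1\eta\Big)\kappa^2\sigma^2L_m\Big\}. \tag{3.2}
$$

### 3.3. Commenting the leading constants

To speak of an optimal leading constant one must restrict the remainder. If $X$ has a Lipschitz inverse on $\mathcal S$, least squares over the closure of $\mathcal S$ has risk $O(n\sigma^2)$. A remainder allowed to grow with the dimension can then absorb the whole risk. We rule this out by requiring the same remainder for any number of channels.

Call $K\ge1$ *attainable by selection* if there is a finite function $C$ with the following property. For every $N\ge1$, every $\sigma>0$ and every finite collection of $M$ linear estimators in the $N$-channel model, some selection rule satisfies
$$
\mathbb E_\beta\|\tilde\beta-\beta\|^2\le K\min_m\mathcal R_m(\beta)+C(M)\sigma^2\qquad\text{for all }\beta\in\mathcal S^N. \tag{3.3}
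$$
Define *attainable by aggregation* in the same way. Let $K_{\rm sel}$ and $K_{\rm agg}$ be the infima of the attainable constants, with $\inf\emptyset=1/0=\infty$.

**Theorem 3.** *For every design $X$ and every set $\mathcal S\not\subset\ker X$,*
$$
K_{\rm sel}=\frac1{1-\delta},\qquad K_{\rm agg}=\frac1{1-\delta^2}.
$$
*In each framework, every larger constant is attainable with $C(M)$ proportional to $\log M$.*

The proofs of the three theorems are given in Appendix 1.

**Remark 1.** Whenever the two constants are finite, they obey the same relation in every problem:
$$
K_{\rm sel}=K_{\rm agg}+\sqrt{K_{\rm agg}(K_{\rm agg}-1)}.
$$

**Remark 2.** If $\mathcal S$ is a cone, rescaling shows that one may fix $\sigma=1$ in the definition of attainability.

## 4. Linear identifiability assumption

The two extreme values of the defect have simple meanings.

**Proposition 2.**

(a) *$\delta=0$ if and only if there are a matrix $\mathcal K$ and a vector $c$ with $\beta=\mathcal KX\beta+c$ for all $\beta\in\mathcal S$.*

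(b) *$\delta<1$ if and only if there is a finite $L$ with $\|\beta-\beta'\|\le L\|X(\beta-\beta')\|$ for all $\beta,\beta'\in\mathcal S$.*

*Proof.* (a) If $\mathcal K$ and $c$ exist, then $B\le\|\mathcal K\|_{op}^2D$ and $\delta=0$. If they do not, $X$ is not injective on the span of $\mathcal S-\mathcal S$. So there is a nonzero $h=\sum_ic_i\beta_i\in\ker X$, with $\beta_i\in\mathcal S$ and $\sum_ic_i=0$. After rescaling, the positive and negative parts of $(c_i)$ define two probability laws whose means differ by $h$. Let a fair coin $U$ choose between them. Then $D=0<B$, so $\delta>0$.

(b) Suppose $L$ exists, and enlarge it so that $L\|X\|_{op}\ge1$. Comparing two independent copies of $\xi$ gives
$$
V\le L^2\operatorname{Var}(X\xi)\le L^2\big(D+\|X\|_{op}^2(V-B)\big).
$$
This is (2.2) with $\theta^2=1-(L\|X\|_{op})^{-2}$ and $\kappa=1/\|X\|_{op}$. Conversely, apply (2.2) with $\xi$ uniform on $\{\beta,\beta'\}$ and $U=\xi$. It gives $(1-\theta^2)\|\beta-\beta'\|^2\le\kappa^2\|X(\beta-\beta')\|^2$. ∎

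Together with Theorem 3, this answers Bechar's question for inequalities of the form (3.3). Suppose $0\in\mathcal S$, so that $c=0$. Leading constants arbitrarily close to one are attainable **if and only if** his linear identifiability condition holds on $\mathcal S$. Some finite leading constant is attainable **if and only if** the noiseless problem has a Lipschitz inverse. Both statements hold for selection and for aggregation.

## 5. A study of two examples

Let $\mathcal S_s$ be the set of vectors of $\mathbf R^p$ with at most $s$ nonzero coordinates, where $s\ge1$. It spans $\mathbf R^p$, so linear identifiability fails as soon as $X$ has a kernel.

### 5.1. Compressed sensing

**Proposition 3.** *Suppose $\ker X\ne\{0\}$, and let $g(X)=\max\{\|h\|/\|h\|_1:0\neq h\in\ker X\}$. Then*
$$
\frac{s\,g(X)^2}{1+s\,g(X)^2}\le\delta(X,\mathcal S_s)^2\le2s\,g(X)^2.
$$

*Proof.* Write $g=g(X)$. For the lower bound we use Maurey's sampling argument. Take $h\in\ker X$ with $\|h\|_1=1$ and $\|h\|=g$. Draw $j_1,\dots,j_s$ independently with probabilities $|h_j|$, let $U$ be an independent uniform sign, and put
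$$
\xi=\frac Us\sum_{l=1}^s\operatorname{sign}(h_{j_l})e_{j_l}.
$$
Then $\mu_U=Uh$, $D=0$, $B=g^2$ and $V\le g^2+1/s$. The lower bound follows from $\delta^2\ge B/V$.

For the upper bound, apply the definition of $g$ to $h-X^\dagger Xh$. This gives
$$
\|h\|\le g\|h\|_1+\Lambda\|Xh\|\qquad\text{for all }h\in\mathbf R^p, \tag{5.1}
$$
with $\Lambda=(1+g\sqrt p)\|X^\dagger\|_{op}$. Take a labelled prior and an independent copy $(\xi',U')$, and let $h=\mu_U-\mu_{U'}$. Then $\mathbb E\|h\|^2=2B$ and $\mathbb E\|Xh\|^2=2D$. Since $\xi-\xi'$ is $2s$-sparse, Jensen's inequality gives
$$
\mathbb E\|h\|_1^2\le\mathbb E\|\xi-\xi'\|_1^2\le4sV.
$$
By (5.1) and Minkowski's inequality, $\sqrt B\le g\sqrt{2sV}+\Lambda\sqrt D$. Apply Proposition 1(b). ∎

The theorem of Kashin and of Garnaev and Gluskin (see [15]) states that, for $n<p$, the infimum of $g(X)^2$ over $n\times p$ matrices lies between universal positive multiples of $\min\{1,\log(ep/n)/n\}$. Hence, when $s\log(ep/n)/n$ is below a universal constant,
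$$
\inf_XK_{\rm sel}-1\asymp\sqrt{\frac{s\log(ep/n)}n},\qquad \inf_XK_{\rm agg}-1\asymp\frac{s\log(ep/n)}n.
$$

### 5.2. A sparse signal over an unknown baseline

Let $X=I_p-\mathbf 1\mathbf 1^T/p$, so that the signal is seen only up to an additive constant.

**Proposition 4.** *Let $p>2s$ and $r=p/s-1$. Then*
$$
\delta(X,\mathcal S_s)^2=\frac{1+r}{1+r^2},\qquad K_{\rm agg}=\frac{r^2+1}{r^2-r}.
$$
*Moreover, $\sqrt B\le\delta\sqrt V+3\sqrt D$ for every labelled prior.*

| $s/p$ | $K_{\rm agg}$ | $K_{\rm sel}$ |
|---|---|---|
| 1/100 | 1.010 | 1.112 |
| 1/10 | 1.139 | 1.537 |
| 1/4 | 1.667 | 2.721 |
| 1/3 | 2.500 | 4.436 |

*Proof.* Put $W=s(1+r^2)$. The claim is that $\delta^2=p/W$.

Fix a set $S_0$ of $s$ coordinates, and let $U$ be Bernoulli with parameter $\epsilon$. If $U=0$, set $\xi=-\mathbf 1_{S_0}$. If $U=1$, set $\xi=r\mathbf 1_S$, where $S$ is a uniform $s$-subset of the complement of $S_0$. Then $\mu_1-\mu_0=\mathbf 1$, so $D=0$ and $B=\epsilon(1-\epsilon)p$. Also $V\le\mathbb E\|\xi-\mu_0\|^2=\epsilon W$. Letting $\epsilon\to0$ gives $\delta^2\ge p/W$.

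Now take any labelled prior. We may assume $B>D$. Write
$$
\mu_U-\bar\mu=\tau T\mathbf 1+X(\mu_U-\bar\mu),
$$
where $\tau>0$ and $T$ is a centred function of $U$ with variance one. Then $B=p\tau^2+D$, and $\gamma=\mathbb E[T\xi]$ satisfies $\|\gamma-\tau\mathbf 1\|\le\sqrt D$. Put
$$
\pi_j=\mathbb P(\xi_j\ne0),\qquad q_j=\mathbb E[T^2\mathbf 1_{\xi_j\ne0}],\qquad V_j=\operatorname{Var}(\xi_j).
$$
Sparsity gives $\sum_j\pi_j\le s$ and $\sum_jq_j\le s$. The Cauchy–Schwarz inequality gives
$$
\gamma_j^2\le V_j,\qquad\gamma_j^2\le q_j\mathbb E\xi_j^2,\qquad(1-\pi_j)\mathbb E\xi_j^2\le V_j.
$$
With $\omega_j=\pi_j+(1-\pi_j)r\in[1,r]$, it follows that
$$
\omega_j^2\gamma_j^2\le\big(\pi_j+(1-\pi_j)r^2\big)\gamma_j^2\le(\pi_j+r^2q_j)V_j.
$$
Hence $\sum_j\omega_j\gamma_j\le\sqrt{WV}$. On the other hand, $\sum_j\omega_j\ge pr-(r-1)s=W$. Therefore
$$
\tau W\le\sqrt{WV}+r\sqrt{pD}.
$$
Since $rp/W\le2$ and $\sqrt B\le\tau\sqrt p+\sqrt D$, we obtain $\sqrt B\le\sqrt{p/W}\sqrt V+3\sqrt D$. Proposition 1(b) completes the proof. ∎

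In this example the aggregation threshold already appears with a single channel. Fix $r$ and let $p$ grow. For $K>K_{\rm agg}$, Theorem 2 gives a remainder $C\sigma^2\log M$, with $C$ depending only on $K$ and $r$. Below the threshold the remainder grows with the dimension.

**Proposition 5.** *Let $r\ge2$ be an integer and $1\le K<(r^2+1)/(r^2-r)$. There is $c=c(K,r)>0$ such that, for every $s$ and $p=(r+1)s$, there are two vectors $b_0,b_1$ for which every estimator satisfies*
$$
\sup_{\beta\in\mathcal S_s}\Big\{\mathbb E_\beta\|\tilde\beta-\beta\|^2-K\min_{m=0,1}\|b_m-\beta\|^2\Big\}\ge c\,\sigma^2\sqrt p.
$$

*Proof.* By scaling, take $\sigma=1$. Let $0<\epsilon<1/2$ and $a^2=\epsilon/(r^2\sqrt s)$. Divide the coordinates into $s$ groups of size $r+1$, and let $S_0$ contain one coordinate from each group. Put $b_0=-a\mathbf 1_{S_0}$ and $b_1=b_0+a\mathbf 1$, so that $Xb_0=Xb_1$.

Let $\xi=ar\mathbf 1_S$, where $S$ picks one coordinate outside $S_0$ in each group, uniformly and independently. Then
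$$
\mathbb E\xi=b_1,\qquad\|\xi-b_1\|^2=a^2s(r^2-r),\qquad\|\xi-b_0\|^2=a^2s(r^2+1).
$$
Let $P_0$ be the law of $y$ at $b_0$, and $P_1$ its law when $\beta=\xi$. Since $X(\xi-b_0)=\xi-b_1$, we have, for an independent copy $\xi'$,
$$
1+\chi^2(P_1,P_0)=\mathbb E\exp\langle\xi-b_1,\xi'-b_1\rangle\le\exp(sa^4r^4/8)=e^{\epsilon^2/8}.
$$
Here we applied Hoeffding's lemma to $s$ independent centred terms, each with range $a^2r^2$. Thus $P_0$ and $P_1$ are within $\epsilon$ in total variation.

Suppose the supremum in the statement is at most $\epsilon^3a^2s$. By Markov's inequality, the event $\|\tilde\beta-b_0\|\le\epsilon a\sqrt s$ has probability at least $1-\epsilon$ under $P_0$, and so at least $1-2\epsilon$ under $P_1$. Averaging the risk over $\xi$ gives
$$
(1-2\epsilon)\big(\sqrt{r^2+1}-\epsilon\big)^2\le K(r^2-r)+\epsilon^3.
$$
This is false for a small enough $\epsilon=\epsilon(K,r)$. For that $\epsilon$, the supremum exceeds $\epsilon^3a^2s=\epsilon^4\sqrt s/r^2$. ∎

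## 6. Conclusion

One number, determined by the signal set and the kernel of the design, fixes both optimal leading constants. Three questions remain.

- *Can the rules be computed efficiently?* We do not claim so. Theorem 1 uses optimization over $\mathcal S$ and a fixed point, and Theorem 2 is an existence statement.
- *What is the smallest remainder near the threshold?* We have not optimized the factor $k^3$ in (3.1). Theorem 3 also leaves open when the threshold itself is attainable.
- *What happens at one fixed noise level?* For cones, nothing changes. For other sets the upper bounds still hold, but our lower bound uses large $\sigma$ and does not settle the question.

## 7. Appendix section

### Appendix 1: Proofs of the main theorems

We use Lemmas 1 and 2, which are stated and proved in Appendix 2.

#### Proof of Theorem 1

*Step 1: splitting the data.* We use the noise-injection device of [20]. Let $\eta=1/(k^2-1)$, draw an independent $z'\sim N(0,I_n)$, and set
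$$
y'=y+\sigma\sqrt\eta\,z',\qquad y''=y-\sigma z'/\sqrt\eta.
$$
These Gaussian vectors are independent, and $y''\sim N(X\beta,k^2\sigma^2I_n)$. Put
$$
b_m=\hat\beta_m(y'),\qquad\ell_m=\|b_m-\beta\|^2,\qquad h_m=k\|b_m-\hat\beta_m(y)\|^2.
$$
The $h_m$ are observable, and
$$
\mathbb E(\ell_m+h_m)=\mathcal R_m(\beta)+(k+1)\eta v_m\le\frac k{k-1}\mathcal R_m(\beta). \tag{7.1}
$$

*Step 2: scores.* Let $\lambda=\kappa^2/\theta$ and $\rho=2\lambda k^2\sigma^2$. For each $\mathbf m=(m_1,\dots,m_k)\in\mathcal M^k$, apply Lemma 1 to $b_{m_1},\dots,b_{m_k}$. It gives $u_i(\mathbf m)$ and $c_i(\mathbf m)$, which depend on the data only through $y'$. The scores
$$
G_i(\mathbf m)=c_i(\mathbf m)+\langle u_i(\mathbf m),y''\rangle
$$
satisfy $\sum_iG_i(\mathbf m)\le0$. By (7.8),
$$
\frac{1-\theta}k\sum_{j=1}^k\ell_{m_j}-\ell_{m_1}\le G_1(\mathbf m)+\rho Z(\mathbf m), \tag{7.2}
$$
where
$$
\rho Z(\mathbf m)=-\langle u_1(\mathbf m),y''-X\beta\rangle-\frac{\|u_1(\mathbf m)\|^2}{4\lambda}.
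$$
The choice of $\rho$ gives $\mathbb E[e^{Z(\mathbf m)}\mid y']=1$. So $Z^*=\max_{\mathbf m}\{Z(\mathbf m)-\sum_jL_{m_j}\}$ satisfies
$$
\mathbb Ee^{Z^*}\le\Big(\sum_me^{-L_m}\Big)^k\le1,\qquad\text{and hence}\qquad\mathbb EZ^*\le0. \tag{7.3}
$$

*Step 3: the rule.* Put $H_m=h_m+\rho(k-1)L_m$. For a probability vector $\pi$ on $\mathcal M$, write $\pi(f)=\sum_m\pi_mf_m$ and define
$$
\Gamma_m(\pi)=\sum_{m_2,\dots,m_k}\pi_{m_2}\cdots\pi_{m_k}\,G_1(m,m_2,\dots,m_k)+\pi(H)-H_m.
$$
By the equivariance in Lemma 1, all the $G_i$ have the same mean under $\pi^{\otimes k}$. Their sum is nonpositive, so $\langle\pi,\Gamma(\pi)\rangle\le0$.

We now argue as for symmetric equilibria of games [19]. By Brouwer's theorem, the map sending $\pi$ to the Euclidean projection of $\pi+\Gamma(\pi)$ onto the simplex has a fixed point $\hat\pi$. The projection inequality gives $\langle\pi-\hat\pi,\Gamma(\hat\pi)\rangle\le0$ for every $\pi$. Consequently
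$$
\Gamma_m(\hat\pi)\le0\qquad\text{for all }m. \tag{7.4}
$$
To make a measurable choice, take the lexicographically smallest point of the compact set of solutions of (7.4). Draw $\tilde m$ from $\hat\pi$.

*Step 4: the risk.* Fix $m_1=m$ in (7.2), drop the nonnegative term $j=1$ from the sum, and average over $m_2,\dots,m_k$ under $\hat\pi$. By (7.4),
$$
(1-\theta)\Big(1-\frac1k\Big)\hat\pi(\ell)-\ell_m\le H_m-\hat\pi(H)+\rho\big(Z^*+L_m+(k-1)\hat\pi(L)\big).
$$
Equivalently,
$$
(1-\theta)\Big(1-\frac1k\Big)\hat\pi(\ell)+\hat\pi(h)\le\ell_m+h_m+\rho kL_m+\rho Z^*.
$$
For every $j$ we have $\|\hat\beta_j(y)-\beta\|^2\le\frac k{k-1}\ell_j+h_j$. The left side is therefore at least
$$
(1-\theta)\Big(1-\frac1k\Big)^2\sum_j\hat\pi_j\|\hat\beta_j(y)-\beta\|^2.
$$
Take expectations, use (7.1) and (7.3), and multiply by $1-1/k$. This gives (3.1). ∎

#### Proof of Theorem 2

Bounding regret through the information gained about the best index is an idea of Russo and Van Roy [22]. The choice of a favourable noise level is borrowed from stochastic localization [12, 13].

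Let $F(\beta)$ be the right side of (3.2). Take a finitely valued $\xi\in\mathcal S$, and let $U$ be the first index attaining the minimum that defines $F(\xi)$. We use the notation of Lemma 2.

The entropy of $U$ is at most $\mathbb EL_U$, by Gibbs' inequality. Lemma 2 therefore gives $\int_0^{\sigma^{-2}}D(t)\,dt\le2\mathbb EL_U$. So there is $t$ with
$$
\sigma^2\le\frac1t\le(1+\eta)\sigma^2,\qquad D(t)\le2\Big(1+\frac1\eta\Big)\sigma^2\,\mathbb EL_U.
$$
Apply (2.2) to the conditional law of $(\xi,U)$ given $y_t$, and take expectations:
$$
(1-\theta^2)V(t)\le V(t)-B(t)+\kappa^2D(t).
$$
Now $V(t)-B(t)$ is the smallest mean squared error for estimating $\xi$ from $(U,y_t)$. Thus
$$
V(t)-B(t)\le\mathbb E\|\hat\beta_U(y_t)-\xi\|^2\le\mathbb E\big[\mathcal R_U(\xi)+\eta v_U\big].
$$
Since $y_t$ can be simulated by adding noise to $y$, the Bayes risk based on $y$ is at most $V(t)$. With $f=F/(1-\theta^2)$, we have shown that every finitely supported prior has Bayes risk at most $\mathbb Ef(\xi)$.

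It remains to pass to a single estimator. Let $\mathcal S'\subset\mathcal S$ be finite and $\epsilon>0$. The vectors of $\mathbf R^{\mathcal S'}$ that dominate the risk function of some estimator form a convex, upward closed set. It contains $f+\epsilon$, since otherwise a separating hyperplane would give a prior with Bayes risk at least $\mathbb Ef(\xi)+\epsilon$.

Fix $\beta^0\in\mathcal S$, write $P_\beta$ for the law of $y$, and consider the sets
$$
\big\{\tilde\beta\in L^2(P_{\beta^0};\mathbf R^p):\ \mathbb E_\beta\|\tilde\beta-\beta\|^2\le f(\beta)+\epsilon\big\},\qquad\beta\in\mathcal S,\ \epsilon>0.
$$
They are convex. They are closed by Fatou's lemma, because the $P_\beta$ are mutually absolutely continuous. Those with $\beta=\beta^0$ are bounded, hence weakly compact. We have just seen that the family has the finite intersection property. Its intersection is therefore nonempty, and any element of it satisfies (3.2). ∎

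#### Proof of Theorem 3

For the upper bounds, assume $\delta<1$ and take $\theta$ slightly above $\delta$. By Proposition 1(a), one value of $\kappa$ serves for all $N$. Apply Theorem 1 with $k$ large, or Theorem 2 with $\eta$ small, with $L_m=\log M$.

For the lower bounds we may assume $\delta>0$. Suppose that $K$ is attainable with the function $C$. Fix $0<\theta<\delta$, an integer $M\ge8$ and $A>0$. Since $\mathrm I(\theta,\sqrt A)$ fails, some labelled prior $(\xi,U)$ has $B>\theta^2V+AD$. As $B\le V$, it satisfies
$$
B>\theta^2V>0,\qquad AD<V.
$$
We keep these objects fixed, put $\sigma^2=NV/A$, and let $N\to\infty$.

*Step 1: a random signal.* Let $\mathbf U=(U_{im})_{i\le N,\,m\le M}$ be a table of independent copies of $U$. It is revealed to the statistician. Let $J$ be a hidden index, uniform on $\{1,\dots,M\}$ and independent of $\mathbf U$. Given $(\mathbf U,J)$, draw $\beta_1,\dots,\beta_N$ independently, with $\beta_i$ following the law of $\xi$ given $U=U_{iJ}$. Put
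$$
\zeta=(\beta_i-\bar\mu)_{i\le N},\qquad\nu_m=(\mu_{U_{im}}-\bar\mu)_{i\le N}.
$$
By the law of large numbers, with errors tending to zero in $L^1$,
$$
\frac{\|\zeta\|^2}N=V+o(1),\qquad\frac{\langle\nu_m,\nu_l\rangle}N=B\,\mathbf 1_{m=l}+o(1),\qquad\frac{\langle\nu_m,\zeta\rangle}N=B\,\mathbf 1_{m=J}+o(1). \tag{7.5}
$$

*Step 2: the linear estimators.* We use rank-one filters, similar to the template filters of [5, Proposition 1]. Choose $\beta^0\in\mathcal S$ with $X\beta^0\ne0$, and add $N^2$ channels that all carry $\beta^0$. The linear statistic
$$
w(y)=\frac1{N^2\|X\beta^0\|^2}\sum_{i>N}\langle X\beta^0,y_i\rangle
$$
has mean one and variance $\sigma^2/(N^2\|X\beta^0\|^2)=O(1/N)$.

Fix $\alpha>0$. Let $b_m$ have blocks $\bar\mu+\alpha(\mu_{U_{im}}-\bar\mu)$ for $i\le N$ and $\beta^0$ for $i>N$. Set $\hat\beta_m(y)=w(y)\,b_m$. With $c_0=\|\beta^0\|^2/\|X\beta^0\|^2$,
$$
\mathcal R_m(\beta)=\|\alpha\nu_m-\zeta\|^2+c_0\sigma^2+O(1).
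$$
For each of the finitely many values of $\mathbf U$, take a rule satisfying (3.3). Bound the minimum in (3.3) by its term $m=J$, and average. By (7.5),
$$
\frac1N\mathbb E\|\tilde\beta-\beta\|^2\le K(V+\alpha^2B-2\alpha B)+\frac{(Kc_0+C(M))V}A+o(1). \tag{7.6}
$$

*Step 3: the hidden index cannot be found.* Let $Q_u$ be the law of $X\xi+\sigma z$ given $U=u$, and $Q$ its unconditional law. The added channels are independent of everything else. Hence the conditional mutual information satisfies
$$
I(J;y\mid\mathbf U)\le\mathbb E\,\mathrm{KL}\Big(\bigotimes_{i\le N}Q_{U_{iJ}},\,Q^{\otimes N}\Big)=N\,I(U;X\xi+\sigma z)=\frac{AD}{2V}+o(1),
$$
by Lemma 2. This is at most one for large $N$. By Fano's inequality, every possibly randomized guess $\hat J$ based on $(y,\mathbf U)$ then has
$$
\mathbb P(\hat J=J)\le\epsilon_M:=\frac2{\log M}. \tag{7.7}
$$

*Step 4: selection.* Take $\alpha=\sqrt{V/B}$, so that
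$$
V+\alpha^2B-2\alpha B=2V-2\sqrt{VB}\le2V(1-\theta).
$$
By (7.5), and because $w(y)\to1$ in $L^2$, every candidate $m\ne J$ has loss $2VN+o(N)$ on the first $N$ channels, with the error measured in $L^1$. By (7.7), the left side of (7.6) is at least $2V(1-\epsilon_M)-o(1)$. Letting $N\to\infty$ gives
$$
1-\epsilon_M\le K(1-\theta)+\frac{Kc_0+C(M)}{2A}.
$$
This inequality no longer involves the labelled prior. Let $A\to\infty$, then $M\to\infty$, then $\theta\uparrow\delta$. We obtain $K(1-\delta)\ge1$.

*Step 5: aggregation.* Take $\alpha=1$, so that $V+\alpha^2B-2\alpha B\le V(1-\theta^2)$. Every estimator has average risk at least
$$
NV-\mathbb E\big\|\mathbb E[\zeta\mid y,\mathbf U]\big\|^2.
$$
Write $\zeta=\nu_J+(\zeta-\nu_J)$. Let $\hat J$ be a fresh draw from the posterior law of $J$. By (7.5) and (7.7),
$$
\mathbb E\big\|\mathbb E[\nu_J\mid y,\mathbf U]\big\|^2=\mathbb E\langle\nu_J,\nu_{\hat J}\rangle\le NB\epsilon_M+o(N).
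$$
For the other term, use Jensen's inequality to condition also on $J$. The channels are then independent, so with $t=\sigma^{-2}$,
$$
\mathbb E\big\|\mathbb E[\zeta-\nu_J\mid y,\mathbf U]\big\|^2\le N\big[(V-B)-(V(t)-B(t))\big]=o(N),
$$
by Lemma 2. The left side of (7.6) is thus at least $V(1-\epsilon_M)-o(1)$, and
$$
1-\epsilon_M\le K(1-\theta^2)+\frac{Kc_0+C(M)}A.
$$
The same three limits give $K(1-\delta^2)\ge1$. ∎

### Appendix 2: Two useful lemmas and their proofs

The first lemma converts (2.2) into linear statistics by convex duality. Related uses of duality appear in [8] and in the "exploration by optimisation" method of [18].

**Lemma 1.** *Assume $\mathrm I(\theta,\kappa)$ with $0<\theta<1$, and put $\lambda=\kappa^2/\theta$. To any $b_1,\dots,b_k\in\mathbf R^p$ one can associate $u_i\in\mathbf R^n$ and $c_i\in\mathbf R$ such that $\sum_iu_i=0$, $\sum_ic_i\le0$, and*
$$
\frac{1-\theta}k\sum_{j=1}^k\|b_j-\beta\|^2-\|b_i-\beta\|^2\le c_i+\langle u_i,X\beta\rangle-\frac{\|u_i\|^2}{4\lambda} \tag{7.8}
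$$
*for all $i$ and all $\beta\in\mathcal S$. The association is Borel measurable and equivariant under permutations of the indices.*

*Proof.* Condition (2.2) passes to the closure of $\mathcal S$ by continuity, so we may assume $\mathcal S$ closed. Let $g_i(\beta)$ be the left side of (7.8). It equals $-\theta\|\beta\|^2$ plus an affine function. Define
$$
\varphi_i(u)=\max_{\beta\in\mathcal S}\{g_i(\beta)-\langle u,X\beta\rangle\}.
$$
When $u$ and the $b_j$ stay bounded, the maximum can be restricted to a fixed compact set. So $\varphi_i$ is jointly continuous in these variables and convex in $u$. By Danskin's theorem, its subdifferential is the convex hull of the vectors $-X\beta$, with $\beta$ ranging over the maximizers.

Minimize the strictly convex, coercive function
$$
\sum_i\Big(\varphi_i(u_i)+\frac{\|u_i\|^2}{4\lambda}\Big)\qquad\text{subject to }\sum_iu_i=0.
$$
Let $c_i$ be the $i$-th summand at the minimizer. Then (7.8) holds by definition. The minimizer is unique, which gives equivariance. As a function of $(b_j)$ it has a closed graph, which gives measurability. It remains to show that $\sum_ic_i\le0$.

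The first-order condition provides, for each $i$, a finitely supported law on the maximizers defining $\varphi_i(u_i)$. Its mean $\mu_i$ is such that $u_i/(2\lambda)-X\mu_i$ does not depend on $i$. Let $U$ be uniform on $\{1,\dots,k\}$, and given $U=i$ draw $\xi$ from the $i$-th law. Since $\sum_iu_i=0$, we have $u_i=2\lambda X(\mu_i-\bar\mu)$. Therefore
$$
\frac1k\sum_ic_i=\mathbb Eg_U(\xi)-2\lambda D+\lambda D=\mathbb Eg_U(\xi)-\lambda D.
$$
Let $U'$ be a copy of $U$ independent of $(\xi,U)$. Using (2.2),
$$
\begin{aligned}
\mathbb E\|b_{U'}-\xi\|^2-\mathbb E\|b_U-\xi\|^2&=2\,\mathbb E\langle b_U-\mathbb Eb_U,\ \mu_U-\bar\mu\rangle\\
&\le\theta\operatorname{Var}(b_U)+B/\theta\\
&\le\theta\big(\operatorname{Var}(b_U)+V\big)+\lambda D\\
&\le\theta\,\mathbb E\|b_{U'}-\xi\|^2+\lambda D.
\end{aligned}
$$
This says that $\mathbb Eg_U(\xi)\le\lambda D$, as required. ∎

The second lemma is a direct consequence of the identity of Guo, Shamai and Verdú [16]. For a square-integrable random vector $x$ and an independent standard Gaussian vector $z$, that identity reads
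$$
I(x;\sqrt t\,x+z)=\frac12\int_0^t\mathbb E\big\|x-\mathbb E[x\mid\sqrt u\,x+z]\big\|^2\,du.
$$

**Lemma 2.** *Let $(\xi,U)$ be a labelled prior and $y_t=X\xi+t^{-1/2}z$, with $z$ independent of $(\xi,U)$. Compute $V$, $B$ and $D$ under the conditional law given $y_t$, and denote their expectations by $V(t)$, $B(t)$ and $D(t)$. Then*
$$
I(U;y_t)=\frac12\int_0^tD(u)\,du,
$$
*and $(V(t),B(t),D(t))\to(V,B,D)$ as $t\to0$.*

*Proof.* Since $U$ and $y_t$ are independent given $X\xi$,
$$
I(U;y_t)=I(X\xi;y_t)-I(X\xi;y_t\mid U).
$$
Apply the identity above to both terms. By Pythagoras' theorem, the difference of the two mean squared errors at level $u$ is
$$
\mathbb E\big\|\mathbb E[X\xi\mid U,y_u]-\mathbb E[X\xi\mid y_u]\big\|^2=D(u).
$$
Finally, Bayes' formula shows that the posterior probabilities of the finitely many values of $(\xi,U)$ tend almost surely to the prior probabilities as $t\to0$. Bounded convergence gives the limits. ∎
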